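# Bousquet type inequalities for regenerative Markov chains with square integrable return times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Bernstein and Bousquet type upper deviation inequalities for suprema of empirical processes of positive Harris recurrent Markov chains. The class of functions is countable and has nonnegative stationary means; for instance, it may be centred. The sum of its envelope over each regeneration block has an exponential or stretched exponential moment. If the block length has a second moment and the first regeneration time has a mean, we bound deviations above the expectation itself, and the Gaussian term is given by the asymptotic variance with the optimal constant. The other terms contain a logarithm, which cannot be removed in general. We need no entropy condition, aperiodicity or geometric ergodicity. The second moment cannot be replaced by a moment of lower order. For centred classes, a version with an arbitrarily small relative loss holds without it.

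## 1. Introduction

For independent observations, the upper tail of the supremum of an empirical process is described by the inequality of Talagrand (1996), in the sharp form due to Bousquet (2002). The supremum deviates above its mean like a single sum with the largest variance in the class, up to a correction involving the mean. The complexity of the class enters only through that mean.

For Markov chains, the usual route to such bounds is to cut the trajectory into regeneration blocks. Bertail and Ciołek (2019) obtained in this way Bernstein type inequalities for unbounded functions, with no moment assumption on the return time beyond the first. Their Gaussian term carries the constant $2\cdot 90^2$ in place of $2$. It drops to $18(1+a)^2$, $a>0$, when the return time has an exponential moment. They treat suprema by a union bound under a uniform entropy condition.

Bounds without entropy conditions are due to Adamczak (2008) and to Adamczak and Bednorz (2015). The latter control deviations above $1+\eta$ times the mean, with $1+\eta$ times the asymptotic variance. They assume geometric ergodicity and a one-step minorization, and they ask whether the last assumption can be removed. Lemańczyk (2021) removed it for a single function, with the constant $32$ in place of $2$.

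In this paper we obtain the exact mean and the exact constant together, for any order of minorization and with two moments of the return time. Here is a special case of Theorem 3.7. Let $Z_n=\sup_{f\in\mathcal F}|\sum_{i\le n}f(X_i)|$, where $\mathcal F$ is a countable class of centred functions whose envelope has exponentially integrable block sums. Suppose that the block length is square integrable and the first regeneration time is integrable. Then for $x\ge1$, with probability at least $1-4e^{-x}$,
$$
Z_n\le \mathbb EZ_n+\sqrt{2n\sigma^2x}+C\sqrt{K_*Lx\,\mathbb EZ_n}+CK_*Lx,\qquad L=\log(e+n/x).
$$
Here $\sigma^2$ is the largest asymptotic variance in the class, $K_*$ is an explicit function of the block moments and $C$ is absolute. The general theorem also covers nonnegative functions, whose centred block sums may have only two moments.

When the minorization has order $m>1$, neighbouring blocks are dependent. Separating even from odd blocks loses both the mean and the constant. We use instead the entropy method of Ledoux (1996), with a tensorization step in which the next variable is integrated out first. This retains the covariance of neighbouring blocks.

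Section 2 contains the notation and two results for independent variables. Section 3 gives the inequalities, two applications and examples concerning optimality. The lemmas are proved in the Appendix.

## 2. Preliminaries

Let $(X_n)_{n\ge1}$ be a positive Harris recurrent chain on a countably generated space, with kernel $\Pi$, invariant probability $\mu$ and initial law $\nu$. We write $\mathbb P,\mathbb E$ for $\mathbb P_\nu,\mathbb E_\nu$. There are a set $S$ with $\mu(S)>0$, an integer $m\ge1$, a number $\delta\in(0,1]$ and a probability $\Phi$ such that
$$
\Pi^m(y,\cdot)\ge\delta\Phi(\cdot),\qquad y\in S \tag{2.1}
$$
(Meyn and Tweedie, 1993, Chapter 5). A chain with an atom $S$ corresponds to $m=\delta=1$.

We use the splitting technique of Nummelin (1978) and Athreya and Ney (1978); see Asmussen (2003, Section VII.3). At the first visit to $S$, say at time $t$, we make a trial, which succeeds with probability $\delta\,\frac{d\Phi}{d\Pi^m(X_t,\cdot)}(X_{t+m})$. The next trial is made at the first visit to $S$ from time $t+m$ on, and so forth. Given the past up to time $t$, the trial succeeds with probability $\delta$, and after a success $X_{t+m}$ has law $\Phi$.

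A success at time $t$ closes a block at time $t+m-1$. Let $T_0<T_1<\cdots$ be the closing times, and put
$$
B_0=(X_1,\dots,X_{T_0}),\qquad B_j=(X_{T_{j-1}+1},\dots,X_{T_j}),\qquad \ell_j=T_j-T_{j-1},\qquad \alpha=\mathbb E\ell_1<\infty .
$$
We write $f(B_j)$ for the sum of $f$ over $B_j$, and $\bar f=f-\mu(f)$. Then $\mathbb Ef(B_1)=\alpha\mu(f)$. When $\bar f(B_1)$ is square integrable, the variance in the central limit theorem is
$$
\sigma^2(f)=\alpha^{-1}\big(\mathbb E\bar f(B_1)^2+2\,\mathbb E\bar f(B_1)\bar f(B_2)\big).
$$

Put $Y_j=X_{T_j+1}$. Given the past up to time $T_{j-1}+1$, the law of $(B_j,\ell_j,Y_j)$ depends only on $Y_{j-1}$. Under this law, $Y_j$ has law $\Phi$ and is independent of $\ell_j$. Hence the pairs $(Y_{j-1},\ell_j)$, $j\ge1$, are i.i.d. and independent of $T_0$. Given $T_0$ and all these pairs, the blocks $B_j$, $j\ge1$, are independent, and the law of $B_j$ depends only on $(Y_{j-1},\ell_j,Y_j)$.

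Enlarging the probability space, we may therefore represent the block sums of finitely many functions as
$$
f(B_j)=g_f(\xi_j,\xi_{j+1}),\qquad \xi_j=(Y_{j-1},\ell_j,U_j),\qquad j\ge1. \tag{2.2}
$$
Here the $U_j$ are auxiliary uniform variables, and the $\xi_j$ are i.i.d. and independent of $T_0$. We write $\ell_j=\ell(\xi_j)$. The index
$$
N=\min\{j\ge1:T_j\ge n\}\le n
$$
is a stopping time for the filtration $\sigma(T_0,\xi_1,\dots,\xi_j)$.

For $\gamma\in(0,1]$ let $|Y|_\gamma=\sup_{t\ge1}t^{-1/\gamma}\|Y\|_t$. This norm is equivalent to the Orlicz $\psi_\gamma$ norm and does not increase under conditional expectation. The letter $C$ denotes constants which depend only on $\gamma$ and may change from line to line.

Of the next two results, the first is our model and the second is used in the proofs.

**Theorem 2.1** (Bousquet, 2002). *Let $X_i$ be i.i.d. and let $\mathcal F$ be a countable class of centred, square integrable functions with $f\le b$. Put $Z=\sup_f\sum_{i\le n}f(X_i)$ and $v=n\sup_f\mathbb Ef(X_1)^2+2b\,\mathbb EZ$. Then for $x>0$,*
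$$\mathbb P\big(Z> \mathbb EZ+\sqrt{2vx}+bx/3\big)\le e^{-x}.$$

**Theorem 2.2** (Klein and Rio, 2005, Lemma 3.4). *Let $X_i$ be independent and let $Z=\sup_f\sum_{i\le n}f_i(X_i)$, the supremum running over a countable set of vectors of centred functions with values in $[-1,1]$. Let $v$ be the supremum of the variances of these sums. Then for $0<t<2/3$,*
$$
\log\mathbb Ee^{tZ}\le t\,\mathbb EZ+(2\,\mathbb EZ+v)\frac{t^2}{2-3t}.
$$

## 3. Exponential inequalities for suprema of empirical processes of Harris chains

Let $\mathcal F$ be a countable class of measurable functions with measurable envelope $F\ge\sup_f|f|$. We use the following conditions.

- **H1.** (Block envelope condition) For some $\gamma\in(0,1]$ and $K>0$, we have $|F(B_0)|_\gamma\le K$ and $|F(B_1)|_\gamma\le K$.
- **H2.** (Sign condition) $\mu(f)\ge0$ for all $f\in\mathcal F$.

Put $S_n(f)=\sum_{i\le n}\bar f(X_i)$ and
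$$
Z_n=\sup_fS_n(f),\qquad D_n=\mathbb E\sup_{f,g}\big(S_n(f)-S_n(g)\big),\qquad \sigma^2=\sup_f\sigma^2(f).
$$
For a single function, $D_n=0$. To bound $\sup_f|S_n(f)|$, one takes the class $\{\pm\bar f\}$, for which $D_n=2\,\mathbb EZ_n$. For $x\ge1$ put
$$
L=\log^{1/\gamma}(e+n/x),\qquad \Delta=Lx+x^{1/\gamma}.
$$
Since $\log(e+n)\le\log(e+n/x)+x$, we have
$$
(x+\log(e+n))^{1/\gamma}\le C\Delta. \tag{3.1}
$$

**Remarks 3.1.** We first place the results among earlier ones.

1. For $\gamma=1$ and centred functions, H1 corresponds to conditions A2′ and A3′ of Bertail and Ciołek (2019). We do not use their Bernstein block condition or their entropy condition. Unlike them, we do not compute the numerical constants outside the Gaussian term.
2. The inequality of Dedecker and Gouëzel (2015) is centred at the mean. It requires geometric ergodicity and bounded functions, and involves $n\sup_f\|f\|_\infty^2$ instead of $n\sigma^2$. Samson (2000) requires uniform mixing.
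3. Bertail and Portier (2019) allow polynomial moments of the return time, for bounded VC classes under a one-step minorization. Their bounds on expected suprema can be combined with ours.
4. For a single function, Bertail and Clémençon (2010) allow two moments, with additional terms for the probability of long blocks. Banerjee and Alquier (2026) give empirical bounds for bounded functions and i.i.d. blocks of finite mean length, with a variance term built from the block lengths.
5. The truncation below follows Adamczak (2008) and Adamczak and Bednorz (2015). The martingale correction of dependent blocks appears in Lemańczyk (2021). Our use of a bound from above only is inspired by Bousquet (2002).

We now reduce the problem to sums of a special form. Consider a finite family of functions $p_f(u)$ and $q_f(u,v)$ such that, almost surely,
$$
\mathbb Ep_f(\xi_1)=0,\qquad \mathbb E[q_f(\xi_1,\xi_2)\mid\xi_1]=\mathbb E[q_f(\xi_1,\xi_2)\mid\xi_2]=0,\qquad \mathbb Ep_f^2+\mathbb Eq_f^2\le s^2. \tag{3.2}
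$$
Define the martingales
$$
M_k(f)=\sum_{j=1}^kp_f(\xi_j)+\sum_{j=2}^kq_f(\xi_{j-1},\xi_j),\qquad M_0=0,
$$
and put
$$
W_k=\max_fM_k(f),\qquad a_k=\mathbb EW_k,\qquad a_k^-=\mathbb E\max_f(-M_k(f)),\qquad d_k=a_k+a_k^-.
$$
The process $W_k$ is a submartingale, and $a_k,a_k^-$ are nonnegative and nondecreasing. The following lemma is the main step.

**Lemma 3.2.** *There is an absolute constant $C_1$ with the following property. If (3.2) holds, $p_f\le b$, $|q_f|\le b$ and $s\le b$, then for $0\le\lambda<1/(C_1b)$,*
$$
\log\mathbb Ee^{\lambda(W_k-a_k)}\le\frac{\lambda^2(ks^2+C_1bd_k)}{2(1-C_1b\lambda)}.
$$

Return to the chain, and assume H1 and H2. By monotone convergence and Fatou's lemma, it suffices to prove the theorems below for finite $\mathcal F$. Note that $0\le\alpha\mu(f)\le K$. We assume that
$$
\tilde K=K+\max_f\mu(f)\|\ell_1\|_2
$$
is finite, with the convention $0\cdot\infty=0$.

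With $g_f$ as in (2.2), put $g_f^1(u)=\mathbb Eg_f(u,\xi_1)$, $g_f^2(u)=\mathbb Eg_f(\xi_1,u)$ and
$$
p_f=g_f^1+g_f^2-\alpha\mu(f)-\mu(f)\ell,\qquad q_f(u,v)=g_f(u,v)-g_f^1(u)-g_f^2(v)+\alpha\mu(f).
$$
For $k\ge1$ we then have
$$
\sum_{j=1}^k\bar f(B_j)=M_k(f)+q_f(\xi_k,\xi_{k+1})+g_f^2(\xi_{k+1})-g_f^2(\xi_1). \tag{3.3}
$$
Taking second moments, dividing by $k$ and letting $k\to\infty$ gives $\mathbb Ep_f^2+\mathbb Eq_f^2=\alpha\sigma^2(f)$. Thus (3.2) holds with $s^2=\alpha\sigma^2$.

Let $G(u)=\mathbb Eg_F(u,\xi_1)+\mathbb Eg_F(\xi_1,u)+K$ and $H(u,v)=g_F(u,v)+G(u)+G(v)$. Put $H_j=H(\xi_j,\xi_{j+1})$. Then
$$
p_f\le G,\qquad |p_f|\le G+\mu(f)\ell,\qquad |q_f|\le H,\qquad |H_j|_\gamma\le7K. \tag{3.4}
$$
In particular $s\le C\tilde K$ and $d_k\le C\tilde Kk$.

Set $\Theta=F(B_0)+4\max_{j\le n}H_j$. By (3.3), and by H2 for the first inequality,
$$
Z_n\le W_{N-1}+\Theta,\qquad |S_n(f)-M_N(f)|\le\Theta+\mu(f)\,|T_N-T_0-n|. \tag{3.5}
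$$
Bounding the maximum by the $\ell^t$ norm with $t=x+\log(e+n)$, and using (3.1), we get $\|\Theta\|_x\le CK\Delta$. Hence
$$
\mathbb E\Theta\le CK\Delta,\qquad \mathbb P(\Theta>CK\Delta)\le e^{-x}. \tag{3.6}
$$

**Lemma 3.3.** *For $1\le k\le n$ and $x\ge1$,*
$$
\mathbb P\Big(\max_{0\le j\le k}W_j>a_k+s\sqrt{2kx}+C\sqrt{\tilde KLxd_k}+C\tilde K\Delta\Big)\le2e^{-x}.
$$

**Lemma 3.4.** *For $0\le j\le k\le n$ with $k\ge1$,*
$$
a_k\le a_j+\frac{k-j}{k}\,a_k+CK,\qquad \mathbb EW_N\ge a_j-C\tilde K\,\mathbb E(j-N)^+-\mathbb E\Theta .
$$
*The same inequalities hold with $M$ replaced by $-M$.*

Our first theorem makes no assumption on the block lengths beyond positive recurrence.

**Theorem 3.5.** *Assume H1 and $\mu(f)=0$ for all $f\in\mathcal F$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, $\gamma$ and the laws of $T_0$ and $\ell_1$, such that for all $n\ge1$ and $x\ge1$,*
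$$
\mathbb P\Big(Z_n>\mathbb EZ_n+\varepsilon D_n+(1+\varepsilon)\sqrt{2n\sigma^2x}+C_\varepsilon K\Delta\Big)\le4e^{-x}.
$$

*Proof.* Here $\tilde K=K$, and the lemmas apply to both $\mathcal F$ and $-\mathcal F$. We may take $\varepsilon$ small. Put
$$
k_0=n/\alpha,\qquad j=\lfloor(1-\varepsilon)k_0\rfloor,\qquad k=\min(n,\lceil(1+\varepsilon)k_0\rceil).
$$
By the law of large numbers and Cramér's bound for the lower tail of a sum of positive variables, there are $n_0$ and $c>0$ such that for $n\ge n_0$,
$$
\mathbb P(N<j)\le\varepsilon^2,\qquad \mathbb P(N>k)\le e^{-cn},\qquad k\le(1+2\varepsilon)k_0,\qquad k-j\le4\varepsilon k .
$$

Suppose first that $n<n_0$ or $x>cn$, so that $n\le C_\varepsilon x$. Then (3.5), (3.6) and Lemma 3.3 applied up to time $n$ give $Z_n\le C_\varepsilon K\Delta$ with probability at least $1-3e^{-x}$. Since $\mathbb EZ_n\ge\mathbb EW_N-\mathbb E\Theta\ge-CK\Delta$, the claim follows.

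In the remaining case $\mathbb P(N>k)\le e^{-x}$. We use (3.5), (3.6), Lemma 3.3 and the bound $\sqrt{KLxd_k}\le\varepsilon d_k+K\Delta/\varepsilon$. With probability at least $1-4e^{-x}$,
$$
Z_n\le a_k+(1+\varepsilon)\sqrt{2n\sigma^2x}+C\varepsilon d_k+CK\Delta/\varepsilon. \tag{3.7}
$$

It remains to compare $a_k$ with $\mathbb EZ_n$. Integrating the tail bound of Lemma 3.3 and using (3.1) gives
$$\|(W_j-a_j)^+\|_2\le C(s\sqrt j+d_j+K\Delta).$$
Fix $f_0\in\mathcal F$. By optional stopping and the Cauchy–Schwarz inequality,
$$
\mathbb EW_N\ge\mathbb EW_{N\wedge j}\ge a_j-\mathbb E\big[W_j-M_{N\wedge j}(f_0);\,N<j\big]\ge a_j-C\varepsilon\big(d_k+\sqrt{n\sigma^2}+K\Delta\big).
$$
With (3.5) and the first part of Lemma 3.4, this yields
$$
a_k\le\mathbb EZ_n+C\varepsilon\big(d_k+\sqrt{n\sigma^2}\big)+CK\Delta .
$$
Adding the same inequality for $-\mathcal F$ gives $d_k\le2D_n+C\varepsilon\sqrt{n\sigma^2}+CK\Delta$ for small $\varepsilon$. Insert both bounds in (3.7) and rescale $\varepsilon$. $\square$

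A second moment removes the loss and allows functions with positive mean.

- **H3.** (Block length condition) For some $\rho\ge1$, we have $\mathbb E\ell_1^2\le\rho^2\alpha^2$ and $\mathbb ET_0\le\rho^2\alpha$.

**Lemma 3.6.** *Assume H3 and put $k_0=n/\alpha$. Then:*

1. $\mathbb P\big(N>\lceil k_0+2\rho\sqrt{k_0x}+2\rho^2x\rceil\big)\le e^{-x}$ *for $x>0$;*
2. $\mathbb E(j-N)^+\le2\rho^2+4\rho^2k_0/r$ *for $r>0$ and integers $j\le k_0-r$;*
3. $\mathbb E|T_N-T_0-n|\le2\rho^2\alpha$.

We can now state the main result.

**Theorem 3.7.** *Let the chain be positive Harris recurrent, assume H1–H3, and put $K_*=\rho^3K$. Then for all $n\ge1$ and $x\ge1$,*
$$
\mathbb P\Big(Z_n>\mathbb EZ_n+\sqrt{2n\sigma^2x}+C\sqrt{K_*LxD_n}+CK_*\big(Lx+x^{1/\gamma}\big)\Big)\le4e^{-x}, \tag{3.8}
$$
*where $C$ depends only on $\gamma$.*

*Proof.* We have $\tilde K\le2\rho K$, so $\rho^2\tilde K\le2K_*$. Let $k=\min(n,\lceil k_0+2\rho\sqrt{k_0x}+2\rho^2x\rceil)$. Then
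$$
k_0\le k\le k_0+2\rho\sqrt{k_0x}+3\rho^2x\le(\sqrt{k_0}+2\rho\sqrt x)^2 ,
$$
and hence $s\sqrt{2kx}\le\sqrt{2n\sigma^2x}+CK_*x$. By (3.5), (3.6), Lemma 3.3 and Lemma 3.6(1), with probability at least $1-4e^{-x}$,
$$
Z_n\le a_k+\sqrt{2n\sigma^2x}+C\sqrt{K_*Lxd_k}+CK_*\Delta. \tag{3.9}
$$

Next, (3.5), (3.6) and Lemma 3.6(3) give $\mathbb EZ_n\ge\mathbb EW_N-CK_*\Delta$. For $r>0$ let $j=\max(\lfloor k_0-r\rfloor,0)$. Then $k-j\le r+2\rho\sqrt{k_0x}+4\rho^2x$. Both parts of Lemma 3.4, together with Lemma 3.6(2), give
$$
a_k\le\mathbb EZ_n+CK_*\Delta+\frac{CK_*k_0}{r}+\big(r+2\rho\sqrt{k_0x}+4\rho^2x\big)\frac{a_k}{k}.
$$
The infimum over $r$ of the two terms containing $r$ is at most $C\sqrt{K_*a_k}$. Since $a_k\le C\tilde Kk$, the last two terms are at most $C\sqrt{K_*xa_k}$ and $CK_*x$. Therefore
$$
a_k\le\mathbb EZ_n+C\sqrt{K_*xd_k}+CK_*\Delta. \tag{3.10}
$$

This argument used the second inequality of (3.5), which is two-sided, and Lemma 3.4. It thus gives (3.10) also for $a_k^-$, with $\mathbb E\sup_f(-S_n(f))$ in place of $\mathbb EZ_n$. Adding the two inequalities,
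$$d_k\le D_n+C\sqrt{K_*xd_k}+CK_*\Delta,$$
so $d_k\le2D_n+CK_*\Delta$. Substituting this and (3.10) in (3.9) proves (3.8). $\square$

**Remark 3.8.** For a single function, $D_n=0$. Also $|\mathbb ES_n(f)|\le CK_*\Delta$ by (3.5), because $\mathbb EM_N(f)=0$. Under H1–H3 we obtain the Bernstein type inequality
$$
\mathbb P\Big(S_n(f)>\sqrt{2n\sigma^2(f)x}+CK_*\Delta\Big)\le4e^{-x}.
$$
If $\mu(f)=0$, it applies to $-f$ too, and Theorem 3.5 gives a version with the factor $1+\varepsilon$ without H3. Thus the constants $2\cdot90^2$ and $18(1+a)^2$ of Bertail and Ciołek become $2(1+\varepsilon)^2$ and $2$.

Let $\gamma=1$ and $\sigma=\sigma(f)>0$. The Gaussian term then dominates throughout the range $x=o(n)$. Moreover, $\log(e+y^2)\le\eta y+2\log(e+2/\eta)$ for $y,\eta>0$. Hence the threshold is at most
$$(1+\varepsilon)\sqrt{2n\sigma^2x}+CK_*x\log\big(e+K_*/(\varepsilon\sigma)\big),$$
whose linear term is free of $n$. For a function of small variance that satisfies their Bernstein block condition, the linear term of Bertail and Ciołek may still be smaller than this one.

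### 3.1. Two families of examples

The first application concerns occupation measures of chains that may mix only at a polynomial rate.

**Corollary 3.9.** *Assume H3 and $0\le f\le\mathbb I_S$ for all $f\in\mathcal F$. Then (3.8) holds with $\gamma=1$ and $K=Cm/\delta$.*

*Proof.* Every visit to $S$ occurs at a trial or within the following $m-1$ steps. So $\mathbb I_S(B_0)$ and $\mathbb I_S(B_1)$ are each at most $m$ times a geometric variable with parameter $\delta$. $\square$

The second gives the extension to $m>1$ of the inequality for suprema that Adamczak and Bednorz (2015) asked for. It also removes their factors $1+\eta$ from the leading terms.

**Corollary 3.10.** *Assume (2.1) with any $m$. Suppose that $\Pi V\le\lambda_0V+b_0\mathbb I_S$, where $\lambda_0\in(0,1)$ and $V\ge1$ is finite and bounded on $S$. Suppose also that $\nu(V)<\infty$ and that $|f|\le(1+\log V)^\kappa$ for all $f\in\mathcal F$ and some $\kappa\ge0$. Put $\gamma=1/(1+\kappa)$ and $Z_n^*=\sup_f|S_n(f)|$. There is a constant $A$, not depending on $\mathcal F$, $n$ or $x$, such that for $x\ge1$,*
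$$
\mathbb P\Big(Z_n^*>\mathbb EZ_n^*+\sqrt{2n\sigma^2x}+A\sqrt{Lx\,\mathbb EZ_n^*}+A\Delta\Big)\le4e^{-x}.
$$

*Proof.* Let $\tau\ge0$ be the number of steps needed to reach $S$. The drift condition gives $\mathbb E_y\lambda_0^{-\tau}\le V(y)$ and $\Pi^tV\le V+b_0/(1-\lambda_0)$. So the times between consecutive trials have uniformly bounded conditional exponential moments. The number of trials up to the first success is geometric. Distinguishing whether this number exceeds a small multiple of $u$, we get $\mathbb P_y(T_0>u)\le A'V(y)e^{-cu}$ for some $A',c>0$.

By Markov's inequality,
$$
\mathbb P_y\Big(\max_{t\le T_0}\log V(X_t)>u\Big)\le\mathbb P_y(T_0>u)+A'uV(y)e^{-u}.
$$
Both bounds can be integrated against $\nu$, and against $\Phi$, since $\Phi(V)<\infty$ by (2.1). Thus for $B_0$ and $B_1$, the length and the maximum of $\log V$ have exponential tails.

Since $\mu(V)<\infty$, the class $\{\pm\bar f\}$ has an envelope proportional to $(1+\log V)^\kappa$. By the Cauchy–Schwarz inequality, its block sums have $L^t$ norms $O(t^{1+\kappa})$. Hence H1–H3 hold for this class, and Theorem 3.7 applies. $\square$

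### 3.2. Optimality

The central limit theorem for a single function shows that the constant $2$ in (3.8) cannot be lowered. We now examine three other features. Below, $O$ runs over finite unions of intervals of $[0,1]$ with rational endpoints, and $|O|$ is its length.

*The logarithm.* Let the $X_i$ be i.i.d. uniform on $[0,1]$, so that $\rho=1$. Put $a=\log^{1/\gamma}n$ and take the functions $a\mathbb I_O$ with $O\subset[0,n^{-1/2}]$ and $|O|\le1/n$. Then H1 holds with $K\le C$, and
$$n\sigma^2\le a^2,\qquad D_n\le a(\sqrt n+1).$$
Almost surely $Z_n=a\,\#\{i\le n:X_i<n^{-1/2}\}$, so $(Z_n-\mathbb EZ_n)/(an^{1/4})$ is asymptotically standard normal. If $L$ were replaced by a quantity $o(a)$, then (3.8) with $x=3$ would give $1/2\le4e^{-3}$ in the limit, which is false.

*The second moment.* Consider a chain with the atom $S=\{0\}\times[0,1]$, started in $S$. After each visit it counts down an independent time $\ell$ and returns to $S$ with a fresh uniform mark $u$. Take the functions $\mathbb I_S\cdot(\mathbb I_O(u)-|O|)$. They are centred, H1 holds with $K=\gamma=1$, and $Z_n$ is almost surely the number $l_n$ of visits to $S$ up to time $n$.

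Let $\mathbb P(\ell>t)\sim t^{-\beta}$ with $1<\beta<2$. Wald's identity gives
$$\mathbb El_n\le 1+\alpha^{-1}\big(n+\mathbb E\max_{j\le n}\ell_j\big)\le n/\alpha+O(n^{1/\beta}).$$
The normalized sums of the $\ell_j$ converge to a stable law with support $\mathbb R$. Hence $\liminf_n\mathbb P(Z_n>\mathbb EZ_n+n^{1/\beta})>0$. For fixed $x$, however, the deviation allowed in (3.8) is $O(\sqrt{n\log n})$. So (3.8) fails for large $x$, whatever constant replaces $K_*$. No moment of order less than $2$ can replace H3.

*The sign.* In the same chain let $\mathbb P(\ell>t)\sim t^{-3}$ and $f=-\mathbb I_S$. Then H1 and H3 hold, but $S_n(f)=n/\alpha-1$ with probability of order $n^{-3}$. Inequality (3.8) would make this probability exponentially small. So H2 cannot be dropped. Equivalently, taking $f=\mathbb I_S$, there is no matching bound for lower deviations under H1–H3.

## Appendix

*Proof of Lemma 3.2.* Write $M=M_k$, $W=W_k$ and $\theta=\lambda b$. We assume that $\theta$ is positive and smaller than a small absolute constant. All constants in this proof are absolute, and ties between maximizers are broken by a fixed ordering of the class.

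Extend the i.i.d. sequence $(\xi_j)$ to all integer indices. Terms of $M$ with an index outside $\{1,\dots,k\}$ are taken to be zero. For a set $I$ of indices, let $M^I$ be $M$ with all terms involving some $\xi_j$, $j\in I$, deleted. By (3.2), $M^I$ is obtained by integrating out these variables. Put $W^I=\max_fM^I(f)$.

**Step 1: tensorization.** Let $\operatorname{Ent}(g)=\mathbb Eg\log g-\mathbb Eg\log\mathbb Eg$. A subscript indicates the variable over which we integrate. The chain rule for entropy, followed by the convexity of $\operatorname{Ent}$, gives
$$
\operatorname{Ent}(e^{\lambda W})=\sum_{i=1}^k\mathbb E\operatorname{Ent}_{\xi_i}\big(\mathbb E[e^{\lambda W}\mid\xi_1,\dots,\xi_i]\big)\le\sum_{i=1}^k\mathbb E\operatorname{Ent}_{\xi_i}\big(\mathbb E_{\xi_{i+1}}e^{\lambda W}\big). \tag{A.1}
$$

**Step 2: second moments of an increment.** Fix $i$ and write $(u,v,z)=(\xi_{i-1},\xi_i,\xi_{i+1})$. Freeze all other variables, and let $\mathbb E^\circ$ integrate over $(u,v,z)$. Let
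$$W^\circ=W^{\{i-1,i,i+1\}},\qquad W'=W^{\{i\}},$$
with maximizers $f^\circ$ and $f'$. Thus $f^\circ$ is frozen and $f'$ does not depend on $v$. Put
$$
h=W-W',\qquad t_f=M(f)-M^{\{i\}}(f)=p_f(v)+q_f(u,v)+q_f(v,z).
$$
Then $t_{f'}\le h\le3b$, and so $\mathbb E_vh^-\le\mathbb E_v|t_{f'}|\le3b$.

The variables $R=W-M(f^\circ)$ and $R'=W'-M^{\{i\}}(f^\circ)$ are nonnegative, $R'$ does not depend on $v$, and
$$h=t_{f^\circ}+R-R'.$$
Since $W'\le\mathbb E_vW$, we have
$$
\mathbb E^\circ R'\le\mathbb E^\circ R=\mathbb E^\circ W-W^\circ=:\bar R .
$$

We use an elementary fact. If $y,y'\le3b$ and $-r'\le y'-y\le r$ with $r,r'\ge0$, then
$$
y'^2\le y^2+6br+2r'(y')^- .
$$
Indeed, $y'^2-y^2=(y'-y)(y'+y)$. This is at most $6br$ if $y'\ge y$, and at most $(y-y')(-2y')$ otherwise.

Apply this with $(y,y')=(t_{f^\circ},h)$, and then with $(y,y')=(\mathbb E_zt_{f^\circ},\mathbb E_zh)$. In both cases $r'$, which is $R'$ or $\mathbb E_zR'$, does not depend on $v$, and $\mathbb E_v(y')^-\le3b$. Also $\mathbb E_zt_{f^\circ}=p_{f^\circ}(v)+q_{f^\circ}(u,v)$. By (3.2),
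$$
\mathbb E^\circ h^2\le2s^2+12b\bar R,\qquad \mathbb E^\circ(\mathbb E_zh)^2\le s^2+12b\bar R. \tag{A.2}
$$
The second bound has the exact variance because $z$ was integrated out.

**Step 3: the local entropy.** Let $c=\mathbb E_ze^{\lambda W'}$ and $\omega=e^{\lambda W'}/c$. Neither depends on $v$. Since $W'\le W^\circ+4b$, we have $c\le e^{4\theta}e^{\lambda W^\circ}$.

Put $h'=W'-W^{\{i,i+1\}}$. Then $h'\le2b$. Also $h'\ge p_f(z)+q_f(z,\xi_{i+2})$ for the maximizer $f$ of $M^{\{i,i+1\}}$, which does not depend on $z$. Hence $\mathbb E_zh'\ge0$ and $\mathbb E_zh'^2\le8b^2$. Now $\omega=e^{\lambda h'}/\mathbb E_ze^{\lambda h'}$, and the denominator is at least $1$. Therefore
$$
\omega\le e^{2\theta},\qquad \mathbb E_z(\omega-1)^2\le\mathbb E_z(e^{\lambda h'}-1)^2\le C\theta^2. \tag{A.3}
$$

Write $\mathbb E_ze^{\lambda W}=ce^{y}$, so that $y=\log\mathbb E_z[\omega e^{\lambda h}]\le3\theta$. The bound $\operatorname{Ent}(g)\le\mathbb E[g\log(g/c)-g+c]$ gives
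$$
\operatorname{Ent}_v(\mathbb E_ze^{\lambda W})\le c\,\mathbb E_v[ye^y-e^y+1]\le\tfrac12e^{3\theta}c\,\mathbb E_vy^2 .
$$

If $y\le0$, Jensen's inequality gives $y^2\le\lambda^2(\mathbb E_z\omega h)^2$. If $y>0$, then
$$y\le e^y-1\le\lambda\mathbb E_z\omega h+\lambda^2\mathbb E_z\omega h^2.$$
Multiplying by $y$ and using $y\le3\theta$, we get
$$
y^2\le\tfrac12y^2+\tfrac12\lambda^2(\mathbb E_z\omega h)^2+3\theta\lambda^2\mathbb E_z\omega h^2 .
$$
By (A.3), $|\mathbb E_z\omega h-\mathbb E_zh|\le C\theta(\mathbb E_zh^2)^{1/2}$. So in both cases
$$
y^2\le\lambda^2\big[(1+\theta)(\mathbb E_zh)^2+C\theta\,\mathbb E_zh^2\big].
$$
With (A.2), this yields
$$
\mathbb E_u\operatorname{Ent}_v(\mathbb E_ze^{\lambda W})\le(1+C\theta)\frac{\lambda^2}{2}\,e^{\lambda W^\circ}(s^2+12b\bar R). \tag{A.4}
$$

**Step 4: summation.** By Jensen's inequality, $e^{\lambda W^\circ}\le\mathbb E^\circ e^{\lambda W}$. Let $f^*$ maximize $M$. Since $(W-W^\circ)(e^{\lambda W}-e^{\lambda W^\circ})\ge0$,
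$$
0\le\mathbb E[e^{\lambda W^\circ}\bar R]\le\mathbb E[e^{\lambda W}(W-W^\circ)]\le\mathbb E\big[e^{\lambda W}\big(M-M^{\{i-1,i,i+1\}}\big)(f^*)\big].
$$
This holds also for $i=0$ and $i=k+1$. When we sum over $0\le i\le k+1$, each term $p$ is counted three times and each term $q$ four times. Put $Q=\max_f\sum_{j=2}^kq_f(\xi_{j-1},\xi_j)$. From (A.1) and (A.4),
$$
\operatorname{Ent}(e^{\lambda W})\le(1+C\theta)\frac{\lambda^2}2\,\mathbb E\big[e^{\lambda W}(ks^2+36bW+12bQ)\big]. \tag{A.5}
$$

We have $Q\le Q_0+Q_1+Q_2$, where $Q_l$ is the maximum of the sums restricted to $j\equiv l \pmod 3$. Each restricted sum has independent terms and equals
$$
\mathbb E[M\mid\xi_j,\ j\equiv l-1\text{ or }l]-\mathbb E[M\mid\xi_j,\ j\equiv l-1]-\mathbb E[M\mid\xi_j,\ j\equiv l].
$$
Hence $\mathbb EQ_l\le a_k+2a_k^-\le2d_k$. Hölder's inequality and Theorem 2.2 now give
$$
\log\mathbb Ee^{\lambda Q}\le C\lambda(d_k+\lambda ks^2).
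$$

**Step 5: integration.** Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda(W-a_k)}$ and
$$\mathcal K=\operatorname{Ent}(e^{\lambda W})/\mathbb Ee^{\lambda W}=\lambda\Lambda'-\Lambda.$$
Let $\mathbb E_\lambda$ be the expectation under the probability proportional to $e^{\lambda W}d\mathbb P$. Then
$$
\mathbb E_\lambda W=a_k+\frac{\mathcal K+\Lambda}{\lambda},\qquad \mathbb E_\lambda Q\le\frac{\mathcal K+\log\mathbb Ee^{\lambda Q}}{\lambda},
$$
the second relation being the duality formula for entropy (Boucheron et al., 2013, Chapter 4). With $v_k=ks^2+Cbd_k$, (A.5) becomes
$$
\mathcal K\le(1+C\theta)\lambda^2v_k/2+C\theta(\mathcal K+\Lambda).
$$
For small $\theta$ we absorb $C\theta\mathcal K$ into the left side and obtain
$$(\Lambda/\lambda)'\le(1+C\theta)v_k/2+Cb\,\Lambda/\lambda.$$
Since $\Lambda/\lambda\to0$ as $\lambda\downarrow0$, Gronwall's lemma gives $\Lambda\le(1+C\theta)\lambda^2v_k/2$. The lemma follows for $C_1$ large enough. $\square$

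*Proof of Lemma 3.3.* By (3.4) there is $C_0=C_0(\gamma)\ge7$ such that $\mathbb E\exp\big(2(H_1/C_0K)^\gamma\big)\le2$. Put $b=C_0\tilde KL$ and $J_j=H_j\mathbb I\{H_j>b\}$. Then
$$
\mathbb E\exp\big((J_j/C_0K)^\gamma\big)\le1+2e^{-L^\gamma}\le1+2x/n .
$$
Let $J$ be the sum of the $J_j$ over the indices $j\le n$ of a given parity. Its terms are independent and $y\mapsto y^\gamma$ is subadditive. Hence $\mathbb E\exp((J/C_0K)^\gamma)\le e^{2x}$, which implies $\|J\|_x\le CKx^{1/\gamma}$.

Define $\hat p_f=p_f\wedge b-\mathbb E(p_f\wedge b)$. Let $\hat q_f$ be the orthogonal projection of $q_f\mathbb I\{H\le b\}$ on the kernels whose two conditional means vanish. Neither operation increases the second moment, so (3.2) holds with the same $s$. Moreover $\hat p_f\le2b$, $|\hat q_f|\le4b$ and $s\le Cb$.

By (3.4), the corresponding martingales satisfy
$$
\max_{j\le n}\max_f|M_j(f)-\hat M_j(f)|\le\Gamma:=\sum_{j\le n}\big(2J_j+\mathbb E[J_j\mid\xi_j]+\mathbb E[J_j\mid\xi_{j+1}]+2\,\mathbb EJ_j\big).
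$$
For each parity of $j$, each of these four sums is a multiple of a conditional expectation of $J$. Thus $\|\Gamma\|_x\le CKx^{1/\gamma}$ and $\mathbb P(\Gamma>CKx^{1/\gamma})\le e^{-x}$. Also $\hat a_k\le a_k+\mathbb E\Gamma$ and $\hat d_k\le d_k+2\,\mathbb E\Gamma$.

Apply Lemma 3.2 with $Cb$ in place of $b$, and Doob's inequality to the submartingale $e^{\lambda\hat W_j}$. The usual optimization in $\lambda$ (Boucheron et al., 2013, Section 2.4) shows that, with probability at least $1-e^{-x}$,
$$
\max_{j\le k}\hat W_j\le\hat a_k+\sqrt{2(ks^2+Cb\hat d_k)x}+Cbx .
$$
Since $\sqrt{bx\,\mathbb E\Gamma}\le C\tilde K\Delta$, the lemma follows. $\square$

*Proof of Lemma 3.4.* For the first inequality we may assume $1\le j<k$. Close the sum into a cycle by putting $M^c(f)=M_k(f)+q_f(\xi_k,\xi_1)$. Let $f^*$ be the first maximizer of $M^c$ in a fixed ordering, and let $a^c=\mathbb EM^c(f^*)$.

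The maximizer is invariant under rotations of $(\xi_1,\dots,\xi_k)$. So each term $p_{f^*}(\xi_i)+q_{f^*}(\xi_{i-1},\xi_i)$, with indices modulo $k$, has mean $a^c/k$. The first $j$ of these terms add up to $M_j(f^*)+q_{f^*}(\xi_k,\xi_1)$. Hence $ja^c/k\le a_j+7K$. Since $a^c\ge a_k-7K$, the first inequality follows.

For the second, optional stopping gives $\mathbb EW_N\ge\mathbb EW_{N\wedge j}$. On $\{N<j\}$,
$$
W_j-W_N\le\sum_{i=N+1}^j\max_f|p_f(\xi_i)|+\Theta+\sum_{i=N+2}^jH_{i-1}.
$$
The event $\{N\le i-1\}$ is independent of $\xi_i$, and $\{N\le i-2\}$ is independent of $H_{i-1}$. By (3.4), both sums have mean at most $C\tilde K\,\mathbb E(j-N)^+$.

Only bounds on $|p_f|$ and $|q_f|$ were used, so the argument applies to $-M$ as well. $\square$

*Proof of Lemma 3.6.* (1) Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $\mathbb Ee^{-\lambda(\ell_1-\alpha)}\le e^{\lambda^2\rho^2\alpha^2/2}$ for $\lambda\ge0$. So for integers $j\ge k_0$,
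$$
\mathbb P(N>j)\le\mathbb P(\ell_1+\dots+\ell_j<n)\le\exp\Big(-\frac{(j-k_0)^2}{2j\rho^2}\Big).
$$
If $j-k_0\ge2\rho\sqrt{k_0x}+2\rho^2x$, then $(j-k_0)^2\ge2j\rho^2x$.

(2) We have $\mathbb E(j-N)^+=\sum_{1\le i<j}\mathbb P(T_i\ge n)$. By Chebyshev's inequality,
$$
\mathbb P(T_i\ge n)\le\mathbb P\big(T_0\ge\alpha(k_0-i)/2\big)+\frac{4\rho^2k_0}{(k_0-i)^2}.
$$
The numbers $k_0-i$ are at least $r+1,r+2,\dots$. The two sums are therefore at most $2\,\mathbb ET_0/\alpha$ and $4\rho^2k_0/r$.

(3) The negative part of $T_N-T_0-n$ is at most $T_0$. For the positive part, condition on $T_0$. If $T_0\ge n$, it is at most $\ell_1$. Otherwise it is at most the overshoot of the walk $\ell_1+\dots+\ell_j$ over the level $n-T_0-1$. By the inequality of Lorden (1970), the overshoot over any nonnegative level has mean at most $\mathbb E\ell_1^2/\alpha\le\rho^2\alpha$. $\square$
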